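# Multiscale Passive-Aggressive Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the realizable loss bound of Crammer, Dekel, Shalev-Shwartz and Singer for online classification, regression and uniclass prediction. We describe a deterministic algorithm whose bound adds an arbitrary concave penalty of the losses to the left-hand side of their inequality. The zero penalty gives back their algorithm and their theorem. For every penalty, the tuned bound is optimal up to an absolute constant in the regression problem. In particular, in dimension $n$ the $p$-th powers of the normalized losses sum to $O(n^{1-p/2}/p)$ for all $0<p\le1$, however long the sequence. This rate was previously known for $p=1$. For uniclass prediction with radius $\epsilon$ we show that the optimal cumulative loss is $\frac{\epsilon}{2}\ln n+O(\epsilon)$.

## 1 Introduction

This paper asks how quickly the losses of an online learner can be made to decay when the data are realizable. We treat three tasks together, in the framework of Crammer et al. [5]. On round $t$ the learner commits to a vector $\mathbf w_t\in\mathbb R^n$ and then receives an example $\mathbf z_t$. The fit of a vector to an example is measured by a convex *discrepancy* $\delta$, listed in Table 1. Given an insensitivity parameter $\epsilon$, the learner's loss is

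$$\ell_t=[\delta(\mathbf w_t;\mathbf z_t)-\epsilon]_+ ,$$

where $[a]_+=\max\{a,0\}$. In classification, $\epsilon=-1$ gives the hinge loss.

| Problem | Example $\mathbf z_t$ | Discrepancy $\delta(\mathbf w;\mathbf z_t)$ | $\mathbf v_t=-\nabla\delta(\mathbf w_t;\mathbf z_t)$ |
|---|---|---|---|
| Classification | $(\mathbf x_t,y_t)$, $y_t=\pm1$ | $-y_t\,\mathbf w\cdot\mathbf x_t$ | $y_t\mathbf x_t$ |
| Regression | $(\mathbf x_t,y_t)$, $y_t\in\mathbb R$ | $\lvert y_t-\mathbf w\cdot\mathbf x_t\rvert$ | $\mathrm{sign}(y_t-\mathbf w_t\cdot\mathbf x_t)\,\mathbf x_t$ |
| Uniclass | $\mathbf x_t$ | $\lVert\mathbf x_t-\mathbf w\rVert$ | $(\mathbf x_t-\mathbf w_t)/\lVert\mathbf x_t-\mathbf w_t\rVert$ |

Table 1: The three problems. The vector $\mathbf v_t$ is needed only when $\ell_t>0$.

A sequence is *realizable* if there are $\mathbf w^\star$ and $\epsilon^\star\le\epsilon$ with $\delta(\mathbf w^\star;\mathbf z_t)\le\epsilon^\star$ for all $t$. Throughout, we write $\gamma=\epsilon-\epsilon^\star$ and $U=\|\mathbf w^\star-\mathbf w_1\|$. We let $B$ be an upper bound on $\|\mathbf x_t\|^2$ in classification and regression, and put $B=1$ in uniclass. The main theorem of [5] states that on realizable sequences the passive-aggressive (PA) algorithm satisfies

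$$\sum_{t=1}^T\ell_t^2+2\gamma\sum_{t=1}^T\ell_t\;\le\;BU^2 . \tag{1}$$

When $\gamma=0$, this allows the cumulative loss to grow like $\sqrt T$, and PA can indeed behave this way. Consider regression in the plane with $\epsilon=0$, and choose each unit instance so that $\ell_t=\|\mathbf w^\star-\mathbf w_t\|/\sqrt T$. The distance to $\mathbf w^\star$ then shrinks by the factor $\sqrt{1-1/T}$ per round, so $\sum_t\ell_t\ge U\sqrt{T/e}$. Faster decay therefore requires a different update.

Our main result, Thm. 1, extends Eq. (1) by a concave penalty of the losses. One consequence, Thm. 3, is easy to compare with Eq. (1). For any $p,\eta\in(0,1]$, an algorithm that knows none of $U,B,\gamma,T$ guarantees both

$$\sum_{t=1}^T\ell_t^2+2\gamma\sum_{t=1}^T\ell_t\le(1+\eta)BU^2
\qquad\text{and}\qquad
\sum_{t=1}^T\ell_t^{\,p}\le\frac{1200}{\eta p^2}\,n^{1-p/2}\,(BU^2)^{p/2}. \tag{2}$$

The factor $n^{1-p/2}$ is optimal for classification and for regression. For uniclass we reduce it to the optimal $n^{1-p}$ when $p<1$, and to $\frac12\ln n+O(1)$ when $p=1$.

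**Related work:** Eq. (1) is due to Crammer et al. [5]; see also the journal version [4] and the earlier squared-loss bound of Herbster [11]. The strongest bounds we know of on $\sum_t\ell_t$ come from the cutting-plane game of Gollapudi et al. [8] and from online inverse optimization. There, Cai et al. [3] obtained regret $O(n)$, and Sakaue [16] obtained the optimal $O(\sqrt n)$ with a randomized improper learner. Gupta et al. [9] attained $O(\sqrt n)$ deterministically in the cutting-plane game. Zhou [19] improved the constant and the running time, and Sakaue [17] gave unrealizable versions. Through Eq. (3) below, [9, 19] give $\sum_t\ell_t=O(\sqrt{nB}\,U)$ when $U$ is known. This is our case $p=1$, with a better constant and a much cheaper update. Such a bound does not imply that $\sum_t\ell_t^p$ is finite for any $p<1$, and for uniclass it gives $O(\epsilon\sqrt n)$.

Exponents below one have been studied in contextual search, where the learner sees the instance before choosing its prediction. Paes Leme and Schneider [14] proved a finite bound, and Guruganesh et al. [10], building on Liu et al. [12], proved $O(p^{-2}n\log n)$. In Sec. 8 we improve this to the optimal $O(p^{-1}n^{1-p/2})$.

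Several of our tools are borrowed. Inflating the version space at many scales is an idea of [12]. Measuring progress by inscribed ellipsoids goes back to Tarasov et al. [18], and Lemma 2 is a relative of their volume reduction theorem. The Gaussian relative entropy with ellipsoidal constraints appears in confidence-weighted learning [7] and Gaussian margin machines [6]. The telescoping argument is the usual one for regularized leaders with implicit updates [13]. What we add is to give the ellipsoids of all scales a common center. This produces a regularizer whose growth dominates a prescribed concave function.

## 2 A Unified Penalty

We begin by reducing the three problems to one geometric problem. Our algorithms do nothing on rounds with $\ell_t=0$. We therefore delete those rounds when describing and analyzing them, so that $t$ counts rounds of positive loss. We also translate the space so that $\mathbf w_1=0$.

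Convexity of the discrepancy gives $\mathbf v_t\cdot(\mathbf w^\star-\mathbf w_t)\ge\ell_t+\gamma>0$. In particular $0<\|\mathbf v_t\|^2\le B$. Define

$$\mathbf g_t=\frac{\mathbf v_t}{\|\mathbf v_t\|},\qquad \tau_t=\frac{\ell_t}{\|\mathbf v_t\|},\qquad r_t=\mathbf g_t\cdot(\mathbf w^\star-\mathbf w_t).$$

In this notation PA moves from $\mathbf w_t$ to $\mathbf w_t+\tau_t\mathbf g_t$. The learner does not observe $r_t$. Since $r_t\ge(\ell_t+\gamma)/\|\mathbf v_t\|$, we have

$$r_t\ge\tau_t,\qquad r_t\ge\frac{\ell_t+\gamma}{\sqrt B},\qquad \tau_t(2r_t-\tau_t)\ge\frac{\ell_t^2+2\gamma\ell_t}{B}. \tag{3}$$

A *penalty* is a continuous, concave, nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. Given a penalty and a length $\sigma>0$, we set

$$\alpha_j=2^{-j}\sigma,\qquad c_j=\phi(\alpha_{j-1})-\phi(\alpha_j),\qquad \Phi=\sum_{j\ge0}\phi(\alpha_j),\qquad \kappa=\frac{13\,\phi(\sigma)}{\sigma^2}.$$

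We call $c_j\ge 0$ the weight of scale $j\ge1$. Telescoping gives

$$\sum_{j\ge1}c_j=\phi(\sigma),\qquad \sum_{j\ge1}j\,c_j=\sum_{i\ge1}\sum_{j\ge i}c_j=\Phi. \tag{4}$$

## 3 A Multiscale Algorithm for the Realizable Case

The algorithm keeps one polyhedron for each scale,

$$P_{j,t}=\{\mathbf w:\ \mathbf g_s\cdot(\mathbf w-\mathbf w_s)\ge-\alpha_j\ \text{ for all } s \text{ with } j\le s<t\}.$$

Scale $j$ starts recording constraints on round $j$ and relaxes each of them by $\alpha_j$. Thus $P_{j,t}=\mathbb R^n$ for $j\ge t$. Since every $r_s$ is nonnegative, $P_{j,t}$ contains the ball of radius $\alpha_j$ around $\mathbf w^\star$.

We next measure how deep a point lies inside a polyhedron $P$. For a positive definite matrix $S$ let

$$E(\mathbf w,S)=\{\mathbf w+S^{1/2}\mathbf u:\|\mathbf u\|\le1\},\qquad h(S)=\frac{\operatorname{tr}S}{\sigma^2}-\ln\det\frac{S}{\sigma^2}-n .$$

The function $h$ is nonnegative, vanishes at $\sigma^2I$, and has compact sublevel sets. Define

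$$G_P(\mathbf w)=\min\{h(S):\ E(\mathbf w,S)\subseteq P\},$$

with the value $+\infty$ outside the interior of $P$. Note that $G_{\mathbb R^n}=0$. By compactness, the minimum is attained and $G_P$ is lower semicontinuous.

The function $G_P$ is also convex. Indeed, $E(\mathbf w,S)$ lies in the half-space $\{\mathbf u:\mathbf a\cdot\mathbf u\ge b\}$ exactly when

$$\sqrt{\mathbf a^\top S\mathbf a}\le\mathbf a\cdot\mathbf w-b. \tag{5}$$

After substituting $S=A^2$ with $A$ positive definite, both this constraint and $h(A^2)$ are convex in $(\mathbf w,A)$. Minimizing over $A$ preserves convexity.

The regularizer on round $t$ is

$$R_t(\mathbf w)=(1+\kappa)\|\mathbf w\|^2+13\sum_{1\le j<t}c_j\,G_{P_{j,t}}(\mathbf w),$$

where terms of weight zero are omitted. Along with $\mathbf w_t$, the algorithm maintains a subgradient $\boldsymbol\theta_t\in\partial R_t(\mathbf w_t)$. The next vector is

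$$\mathbf w_{t+1}=\operatorname*{argmin}_{\mathbf w:\ \mathbf g_t\cdot(\mathbf w-\mathbf w_t)\ge0}\ \Big\{R_{t+1}(\mathbf w)-(\boldsymbol\theta_t+2\tau_t\mathbf g_t)\cdot\mathbf w-\phi\big(\mathbf g_t\cdot(\mathbf w-\mathbf w_t)\big)\Big\}. \tag{6}$$

The new constraints in $P_{j,t+1}$ hold strictly at $\mathbf w_t$, so $R_{t+1}$ is finite near $\mathbf w_t$. The objective is lower semicontinuous and strongly convex, and hence has a unique minimizer.

Recall that the subdifferential of a finite sum of proper convex functions is the sum of their subdifferentials whenever the interiors of their domains intersect [15, Thm. 23.8]. Write $\xi_t=\mathbf g_t\cdot(\mathbf w_{t+1}-\mathbf w_t)$, and regard $-\phi$ as $+\infty$ on negative arguments. Optimality in Eq. (6) then yields a number $\lambda_t$ such that

$$\boldsymbol\theta_t+(2\tau_t+\lambda_t)\mathbf g_t\in\partial R_{t+1}(\mathbf w_{t+1}),\qquad \phi(r)\le\phi(\xi_t)+\lambda_t(r-\xi_t)\quad\text{for all }r\ge0. \tag{7}$$

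We take this subgradient as $\boldsymbol\theta_{t+1}$. The resulting algorithm, *multiscale PA*, is shown in Fig. 1.

> **Parameters:** insensitivity $\epsilon$, penalty $\phi$, length $\sigma$
>
> **Initialize:** $\mathbf w_1=\boldsymbol\theta_1=0$
>
> On the $t$-th round of positive loss:
> 1. Compute $\mathbf g_t$ and $\tau_t$.
> 2. For $j=1,\dots,t$, add the constraint $\mathbf g_t\cdot(\mathbf w-\mathbf w_t)\ge-\alpha_j$ to scale $j$.
> 3. Obtain $\mathbf w_{t+1}$ and $\lambda_t$ from Eqs. (6)–(7).
> 4. Set $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+(2\tau_t+\lambda_t)\mathbf g_t$.

Figure 1: The multiscale PA algorithm.

For $\phi=0$ we have $R_t(\mathbf w)=\|\mathbf w\|^2$ and $\boldsymbol\theta_t=2\mathbf w_t$, so Eq. (6) is the PA update. In general it is a convex program with at most $t$ matrix variables and $O(t^2)$ second-order cone constraints. We assume that it is solved exactly.

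## 4 Analysis

We now state the main bound. Its proof relies on one geometric fact, Lemma 2, which closes the section.

**Theorem 1** *Let $\mathbf z_1,\mathbf z_2,\dots$ be a realizable sequence for any of the problems in Table 1. For every penalty $\phi$, every $\sigma>0$ and every $T\ge1$, multiscale PA satisfies*

$$\sum_{t=1}^T\ell_t^2+2\gamma\sum_{t=1}^T\ell_t+B\!\!\sum_{t\le T:\ \ell_t>0}\!\!\phi\Big(\frac{\ell_t+\gamma}{\sqrt B}\Big)\;\le\;(1+\kappa)BU^2+20\,nB\,\Phi .$$

*More generally, for any unit vectors $\mathbf g_t$, any $\tau_t\ge0$, and any $\mathbf w^\star$ with $r_1,\dots,r_T\ge0$,*

$$\sum_{t=1}^T\big(\tau_t(2r_t-\tau_t)+\phi(r_t)\big)\;\le\;(1+\kappa)U^2+20\,n\,\Phi. \tag{8}$$

**Proof:** By Eq. (3) it suffices to prove Eq. (8). Let

$$\Psi_t=\boldsymbol\theta_t\cdot(\mathbf w_t-\mathbf w^\star)-R_t(\mathbf w_t),\qquad \Delta_t=\Psi_t-\Psi_{t+1}.$$

We first bound the total of the $\Delta_t$. We have $\Psi_1=0$, and the subgradient inequality gives $-\Psi_{T+1}\le R_{T+1}(\mathbf w^\star)$. Moreover $E(\mathbf w^\star,\alpha_j^2I)\subseteq P_{j,T+1}$ and $h(\alpha_j^2I)\le nj\ln4$. Hence, by Eq. (4),

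$$\sum_{t=1}^T\Delta_t\le R_{T+1}(\mathbf w^\star)\le(1+\kappa)U^2+(13\ln4)\,n\Phi. \tag{9}$$

Next we show that each round satisfies

$$\Delta_t\ge\tau_t(2r_t-\tau_t)+\phi(r_t)-\phi(\alpha_t). \tag{10}$$

Put $\mathbf d=\mathbf w_{t+1}-\mathbf w_t$, so that $0\le\xi_t\le\|\mathbf d\|$. Substituting the update of $\boldsymbol\theta_t$ gives

$$\Delta_t=\big[R_{t+1}(\mathbf w_{t+1})-R_t(\mathbf w_t)-\boldsymbol\theta_t\cdot\mathbf d\big]+(2\tau_t+\lambda_t)(r_t-\xi_t). \tag{11}$$

By the sum rule, $\boldsymbol\theta_t=2(1+\kappa)\mathbf w_t+13\sum_jc_j\boldsymbol\zeta_j$ with $\boldsymbol\zeta_j\in\partial G_{P_{j,t}}(\mathbf w_t)$, where $\boldsymbol\zeta_j=0$ for $j\ge t$. Since $\kappa=13\sum_jc_j/\sigma^2$, the bracket in Eq. (11) equals $\|\mathbf d\|^2+13\sum_{j\ge1}c_jD_j$, where

$$D_j=G_{P_{j,t+1}}(\mathbf w_{t+1})-G_{P_{j,t}}(\mathbf w_t)-\boldsymbol\zeta_j\cdot\mathbf d+\frac{\|\mathbf d\|^2}{\sigma^2}.$$

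Shrinking a polyhedron can only increase $G_P$, so $D_j\ge\|\mathbf d\|^2/\sigma^2$ for all $j$. Lemma 2 shows in addition that $D_j\ge1/13$ whenever $j\le t$ and $\alpha_j\le\xi_t$. We claim that

$$13\sum_{j\ge1}c_jD_j\ge\phi(\xi_t)-\phi(\alpha_t).$$

There are three cases.

- If $\xi_t<\alpha_t$, the right-hand side is not positive.
- If $\alpha_k\le\xi_t<\alpha_{k-1}$ for some $1\le k\le t$, the left-hand side is at least $\sum_{j=k}^tc_j=\phi(\alpha_{k-1})-\phi(\alpha_t)$, and $\phi(\alpha_{k-1})\ge\phi(\xi_t)$.
- If $\xi_t\ge\sigma$, every $D_j$ is at least $\xi_t/\sigma$. The left-hand side is then at least $\phi(\sigma)\xi_t/\sigma$, which is at least $\phi(\xi_t)$ by concavity.

Inserting the claim into Eq. (11) yields

$$\Delta_t\ge\big(\xi_t^2+2\tau_t(r_t-\xi_t)\big)+\big(\phi(\xi_t)+\lambda_t(r_t-\xi_t)\big)-\phi(\alpha_t).$$

The first group equals $(\xi_t-\tau_t)^2+\tau_t(2r_t-\tau_t)$. The second is at least $\phi(r_t)$ by Eq. (7). This proves Eq. (10).

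Finally, sum Eq. (10) over $t$ and compare with Eq. (9). Since $\sum_t\phi(\alpha_t)\le\Phi$ and $13\ln4+1<20$, Eq. (8) follows. ∎

We turn to the consequences of the theorem. With $\phi=0$ it is exactly Eq. (1).

Suppose next that a bound $\bar U\ge U$ is known and that $\phi$ is not identically zero. Set $\sigma=\bar U/\sqrt n$ and run the algorithm with the rescaled penalty $\sigma^2\phi/\phi(\sigma)$. Dropping the nonnegative terms $\tau_t(2r_t-\tau_t)$ from Eq. (8) and undoing the rescaling, we get

$$\sum_t\phi(r_t)\le14\,n\,\phi(\sigma)+20\,n\Phi\le34\,n\sum_{j\ge0}\phi\Big(\frac{2^{-j}\bar U}{\sqrt n}\Big). \tag{12}$$

Thm. 5 shows that, whatever the penalty, the constant $34$ cannot be replaced by anything below $1/3$.

For $\phi(r)=r^p$ with $0<p\le1$, the inequality $1-2^{-p}\ge p/2$ gives $\Phi\le2\sigma^p/p$. Therefore

$$\sum_{t:\ \ell_t>0}\Big(\frac{\ell_t+\gamma}{\sqrt B}\Big)^p\le\sum_tr_t^p\le\frac{68}{p}\,n^{1-p/2}\,\bar U^p. \tag{13}$$

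A single run can handle arbitrarily small exponents. The penalty $\phi(r)=\sum_{i\ge0}4^{-i}(r/\sigma)^{2^{-i}}$ has $\Phi\le4$. By Eq. (12), $\sum_t(r_t/\sigma)^p\le136\,n/p^2$ holds simultaneously for $p=1,\frac12,\frac14,\dots$. Given $k\ge272n$, let $1/p$ be the largest power of two not exceeding $\sqrt{k/(272n)}$. The $k$-th largest $r_t$ is then at most $2^{-1/p}\sigma$. Hence the $k$-th largest loss of the entire run is at most

$$\bar U\sqrt{B/n}\;\,2^{-\sqrt{k/n}/33}.$$

By comparison, Eq. (1) with $\gamma=0$ gives decay of order $k^{-1/2}$, and the cumulative bounds of [9, 19] give order $k^{-1}$.

It remains to prove the geometric fact used above. It says that a step which crosses a new constraint by at least the amount of its relaxation makes constant progress, whatever the shape of the polyhedron.

**Lemma 2** *Let $\mathbf w$ be an interior point of a polyhedron $P$ and let $\boldsymbol\zeta\in\partial G_P(\mathbf w)$. For a unit vector $\mathbf g$ and $\alpha>0$, put $P^+=P\cap\{\mathbf u:\mathbf g\cdot(\mathbf u-\mathbf w)\ge-\alpha\}$. If $\mathbf g\cdot\mathbf d\ge\alpha$, then*

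$$G_{P^+}(\mathbf w+\mathbf d)-G_P(\mathbf w)-\boldsymbol\zeta\cdot\mathbf d+\frac{\|\mathbf d\|^2}{\sigma^2}\ge\frac1{13}.$$

**Proof:** We may assume that $G_{P^+}(\mathbf w+\mathbf d)$ is finite. Let $S$ and $S'$ attain $G_P(\mathbf w)$ and $G_{P^+}(\mathbf w+\mathbf d)$. Diagonalize them simultaneously as $S'=MM^\top$ and $S=M\Lambda^2M^\top$, where $M$ is invertible and $\Lambda$ is diagonal with positive entries. Let $\mathbf q=M^{-1}\mathbf d$.

Eq. (5), applied to the new constraint, gives $\|M^\top\mathbf g\|\le\mathbf g\cdot\mathbf d+\alpha\le2\,\mathbf g\cdot\mathbf d$. On the other hand, $\mathbf g\cdot\mathbf d\le\|M^\top\mathbf g\|\,\|\mathbf q\|$. Hence $\|\mathbf q\|\ge1/2$.

We consider two ellipsoids centered at $\mathbf w+\mathbf d/2$, with matrices

$$S_1=M\Big(\frac{I+\Lambda}2\Big)^2M^\top,\qquad S_2=M\Lambda M^\top+\tfrac14\mathbf d\mathbf d^\top.$$

Both lie in $P$. To see this, take a constraint $\mathbf a\cdot\mathbf u\ge b$ of $P$, and let $m=\mathbf a\cdot\mathbf w-b$ and $m'=m+\mathbf a\cdot\mathbf d$. By Eq. (5), $\|\Lambda M^\top\mathbf a\|\le m$ and $\|M^\top\mathbf a\|\le m'$. The triangle inequality gives $\sqrt{\mathbf a^\top S_1\mathbf a}\le(m+m')/2$. The Cauchy–Schwarz inequality gives

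$$\mathbf a^\top S_2\mathbf a\le mm'+\frac{(m'-m)^2}4=\Big(\frac{m+m'}2\Big)^2 .$$

So Eq. (5) holds at the midpoint for both matrices.

Since $\Lambda\preceq((I+\Lambda)/2)^2\preceq(I+\Lambda^2)/2$, both matrices have trace at most $\frac12(\operatorname{tr}S+\operatorname{tr}S')+\frac14\|\mathbf d\|^2$. Their determinants satisfy

$$\frac{\det S_1}{\sqrt{\det S\det S'}}=\prod_{i=1}^n\frac{(1+\Lambda_{ii})^2}{4\Lambda_{ii}},\qquad \frac{\det S_2}{\sqrt{\det S\det S'}}=1+\tfrac14\,\mathbf q^\top\Lambda^{-1}\mathbf q .$$

Every factor in the product is at least one. If some $\Lambda_{ii}\ge3/2$, the first ratio is at least $25/24$. Otherwise the second ratio is at least $1+\frac14\cdot\frac23\cdot\frac14=25/24$. Using the appropriate matrix, we obtain

$$G_P(\mathbf w)+\tfrac12\boldsymbol\zeta\cdot\mathbf d\le G_P(\mathbf w+\mathbf d/2)\le\frac{G_P(\mathbf w)+G_{P^+}(\mathbf w+\mathbf d)}2+\frac{\|\mathbf d\|^2}{4\sigma^2}-\ln\frac{25}{24}.$$

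Multiply by two and use $2\ln(25/24)\ge2/25>1/13$. ∎

## 5 A Modification for an Unknown Norm

Eq. (13) uses a bound on $U$, which PA does not need. We now estimate $U$ from the data. After receiving $\mathbf z_t$, and before updating, the learner knows the set

$$V_t=\{\mathbf u:\ \mathbf g_s\cdot(\mathbf u-\mathbf w_s)\ge\tau_s\ \text{ for all }s\le t\}.$$

This set contains $\mathbf w^\star$ and excludes the origin. Let $\bar U_t$ be its distance from the origin, rounded up to the nearest number of the form $2^k$ with $k\in\mathbb Z$. Then $\bar U_t$ is nondecreasing and $\bar U_t<2U$. An *epoch* is a maximal run of rounds with a common value $\bar U$ of $\bar U_t$.

Fix $p,\eta\in(0,1]$ and let $\mu=\eta p/230$. Within an epoch we use

$$\sigma=\bar U/\sqrt n,\qquad \phi(r)=\mu\,\sigma^{2-p}r^p .$$

Thus $\kappa=13\mu$ is the same in every epoch.

When an epoch begins, we keep $\mathbf w_t$ and $\boldsymbol\theta_t$. The terms $13c_jG_P$ of earlier epochs stay in the regularizer, each with its own $\sigma$, and receive no further constraints. We add a new family of scales, with all polyhedra equal to $\mathbb R^n$, and restart the round counter in step 2 of Fig. 1.

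**Theorem 3** *On every realizable sequence for any of the problems in Table 1, the modified algorithm satisfies both inequalities of Eq. (2) for all $T\ge1$.*

**Proof:** The new scales initially contribute zero, so opening an epoch preserves $\boldsymbol\theta_t\in\partial R_t(\mathbf w_t)$. A term from an earlier epoch is a fixed convex function, so its contribution to the bracket in Eq. (11) is nonnegative. Hence Eq. (10) holds on each round, with the parameters and the counter of the current epoch.

The argument for Eq. (9) applies to the scales of each epoch separately. An epoch has $n\Phi\le2\mu\bar U^2/p$, and the values $\bar U^2$ of the epochs up to round $T$ sum to at most $\frac43\bar U_T^2$. Let $\phi_t$ be the penalty used on round $t$. For every $\mathbf u\in V_T$, with $r_t$ now computed from $\mathbf u$, we conclude that

$$\sum_{t=1}^T\big(\tau_t(2r_t-\tau_t)+\phi_t(r_t)\big)\le(1+13\mu)\|\mathbf u\|^2+\frac{54\mu}p\,\bar U_T^2 . \tag{14}$$

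All terms on the left are nonnegative, because $r_t\ge\tau_t$.

For $\mathbf u=\mathbf w^\star$ the right-hand side is at most $(1+229\mu/p)U^2\le(1+\eta)U^2$. Together with Eq. (3), this gives the first inequality.

For the second, apply Eq. (14) at the last round played in a given epoch, and let $\mathbf u$ be the shortest vector in the set $V_t$ of that round. Then $\|\mathbf u\|\le\bar U$. Keeping only the penalties of that epoch gives

$$\sum_{t\in\text{epoch}}\tau_t^p\le\frac{(1+67\mu/p)\,\bar U^2}{\mu\,\sigma^{2-p}}\le\frac{300}{\eta p}\,n^{1-p/2}\,\bar U^p .$$

The values $\bar U^p$ sum over the epochs to at most $(2U)^p/(1-2^{-p})\le4U^p/p$. The claim follows from $\ell_t\le\sqrt B\,\tau_t$. ∎

## 6 A Modification for Uniclass

In uniclass each example confines $\mathbf w^\star$ to a ball, and the curvature of these balls permits much smaller bounds. As in [5], the learner is given an initial example $\mathbf x_0$, which also lies within $\epsilon^\star$ of $\mathbf w^\star$, and starts from $\mathbf w_1=\mathbf x_0$. We assume $\epsilon>0$ and rescale so that $\epsilon=1$.

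The algorithm has two phases. The first maintains a radius $\rho_t\ge\|\mathbf w^\star-\mathbf w_t\|$, starting from $\rho_1=1$. As long as $\rho_t^2>1/n$, on each round of positive loss it sets

$$L_t=1+\ell_t,\qquad s_t=\frac{\rho_t^2+L_t^2-1}{2L_t},\qquad \mathbf w_{t+1}=\mathbf w_t+s_t\mathbf g_t,\qquad \rho_{t+1}^2=\rho_t^2-s_t^2 .$$

This step encloses the intersection of two balls in a smaller ball, as in geometric descent [2]; see also [1]. Once $\rho_t^2\le1/n$, the second phase starts multiscale PA from the current vector, tuned as in Eq. (13) with $\bar U=1/\sqrt n$.

**Theorem 4** *On every realizable uniclass sequence, the two-phase algorithm with exponent $p$ satisfies*

$$\sum_t\ell_t\le\epsilon\Big(\frac12\ln n+70\Big)\quad\text{if }p=1,\qquad\quad \sum_t\ell_t^p\le\frac{68}{p(1-p)}\,n^{1-p}\epsilon^p\quad\text{if }0<p<1.$$

**Proof:** Consider a round of the first phase and omit the index $t$. Assume inductively that $\|\mathbf w-\mathbf w^\star\|\le\rho\le1$. We have $L=\|\mathbf x-\mathbf w\|$, so the triangle inequality gives $\ell\le\rho$. The new center is $(1-\nu)\mathbf w+\nu\mathbf x$ with $\nu=s/L\in[0,\frac12]$. Its squared distance from $\mathbf w^\star$ equals

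$$(1-\nu)\|\mathbf w-\mathbf w^\star\|^2+\nu\|\mathbf x-\mathbf w^\star\|^2-\nu(1-\nu)L^2\;\le\;\rho^2-\nu(\rho^2+L^2-1)+\nu^2L^2\;=\;\rho^2-s^2 .$$

Thus the radii are valid. By Eq. (13), the second phase contributes at most $68\,n^{1-p}/p$.

The step $s$ has three lower bounds:

- $s\ge\ell$, because $2L(s-\ell)=\rho^2-\ell^2$.
- $s^2\ge\rho^2(1-L^{-2})$, by the inequality of arithmetic and geometric means.
- $s\ge\rho^2/2$, because $2Ls-L\rho^2=(L-1)(L+1-\rho^2)$.

They imply, respectively,

$$\ell_t^2\le\rho_t^2-\rho_{t+1}^2,\qquad (1+\ell_t)\rho_{t+1}\le\rho_t,\qquad \rho_{t+1}^{-2}\ge\rho_t^{-2}+\tfrac14 , \tag{15}$$

where $0^{-2}=\infty$.

Let $m$ be the last round played in the first phase, so that $\rho_m^2>1/n$. Using $\ell\le\ln(1+\ell)+\ell^2/2$ for $t<m$, and $\ell_m\le1$, we get

$$\sum_{t\le m}\ell_t\le\ln\frac1{\rho_m}+\frac12+1\le\frac12\ln n+\frac32 .$$

This proves the case $p=1$.

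For $p<1$, place round $t$ of the first phase in group $i$ if $2^{-i-1}<\rho_t\le2^{-i}$. Only groups with $4^i<n$ occur. By the third part of Eq. (15), group $i$ has at most $12\cdot4^i$ rounds. By the second part, the product of $1+\ell_t$ over all but the last round of a group is below $2$. The total loss of a group is therefore at most $2$. Hölder's inequality, applied within each group, gives

$$\sum_{t\le m}\ell_t^p\le\sum_{i:\ 4^i<n}(12\cdot4^i)^{1-p}\,2^p\le\frac{12\,n^{1-p}}{1-4^{-(1-p)}}\le\frac{16\,n^{1-p}}{1-p}.$$

Adding the contribution of the second phase finishes the proof. ∎

## 7 Lower Bounds

We now show that the preceding rates cannot be improved. Parts (a) and (b) elaborate the familiar adversary that treats one coordinate at a time (cf. [9, 16]). We take $B=1$, since other values follow by rescaling.

**Theorem 5** *Fix a deterministic learner, $\bar U>0$ and $p\in(0,1]$. In each of the following settings there is a possibly infinite sequence, realizable with $\epsilon^\star=\epsilon$, on which the stated bounds hold. In (a) and (b), $\|\mathbf x_t\|\le1$ and $\|\mathbf w^\star\|\le\bar U$.*

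*(a) In regression with $\epsilon\ge\bar U/(4\sqrt n)$, every penalty satisfies $\sum_t\phi(\ell_t)\ge\frac n3\sum_{j\ge0}\phi(2^{-j}\bar U/\sqrt n)$.*

*(b) In classification with $\epsilon=-1$, $n\ge2$ and $\bar U\ge8\sqrt n$, we have $\sum_t\ell_t^p\ge\frac1{32}n^{1-p/2}\bar U^p$.*

*(c) In uniclass with $\epsilon>0$ and $n\ge2$, we have $\sum_t\ell_t\ge\frac\epsilon2\ln n$ and $\sum_t\ell_t^p\ge\frac13(n-1)^{1-p}\epsilon^p$.*

**Proof:** (a) Let $\sigma=\bar U/\sqrt n$. The adversary keeps an interval for each coordinate of $\mathbf w^\star$, initially $[-\sigma,\sigma]$, and presents the basis vectors $\mathbf e_1,\dots,\mathbf e_n$ cyclically.

Suppose that coordinate $i$ has the interval $[m-s,m+s]$. Choose $b=\pm1$ with $b(w_{t,i}-m)\le0$, and set $y_t=m+b(\epsilon+s/2)$. The loss is at least $s/2$. Replace the interval by the one with endpoints $m+bs/2$ and $m+bs$. All its points are within $\epsilon$ of $y_t$, since $s\le4\epsilon$, and its half-length is $s/4$.

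The nested intervals determine $\mathbf w^\star$, and each coordinate forces losses of at least $\alpha_1,\alpha_3,\alpha_5,\dots$. Concavity gives $\phi(\alpha_{j-1})\le2\phi(\alpha_j)$, so the odd terms make up at least a third of $\Phi$.

(b) Let $H=\bar U/2$ and $a=\bar U/(2\sqrt n)\ge4$. All labels are $+1$, and $\mathbf w^\star=(H,b_2a,\dots,b_na)$ for signs $b_i$ fixed during play.

If $w_{t,1}<H/2$, present $\mathbf x_t=\mathbf e_1/H$. Then $\mathbf w^\star\cdot\mathbf x_t=1$ and $\ell_t>1/2$. Otherwise take an unused coordinate $i\ge2$, choose $b_i$ with $b_iw_{t,i}\le0$, and present

$$\mathbf x_t=\frac{b_i}2\,\mathbf e_i-\frac a{4H}\,\mathbf e_1 .$$

Then $\mathbf w^\star\cdot\mathbf x_t=a/4\ge1$ and $\ell_t\ge a/8$. Stop when all coordinates have been used.

If play never stops, the sum diverges, and the remaining signs may be set arbitrarily. If it stops, the sum is at least $(n-1)(a/8)^p\ge n^{1-p/2}\bar U^p/32$.

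(c) Let $\epsilon=1$ and $\mathbf m_1=\mathbf x_0$. Before round $k$ the adversary holds the sphere

$$\Omega_k=\{\mathbf m_k+\mathbf u:\ \mathbf u\in\operatorname{span}(\mathbf e_k,\dots,\mathbf e_n),\ \|\mathbf u\|^2=1/k\},$$

all of whose points are at distance one from $\mathbf x_0,\dots,\mathbf x_{k-1}$. For $k<n$, let $L=\sqrt{1+1/k}$ and choose $b=\pm1$ with $b\,\mathbf e_k\cdot(\mathbf w_k-\mathbf m_k)\le0$. Set

$$\mathbf x_k=\mathbf m_k+bL\,\mathbf e_k,\qquad \mathbf m_{k+1}=\mathbf m_k+\frac b{kL}\,\mathbf e_k .$$

The identities

$$\frac1{(kL)^2}+\frac1{k+1}=\frac1k,\qquad \Big(L-\frac1{kL}\Big)^2+\frac1{k+1}=1$$

show that $\Omega_{k+1}\subseteq\Omega_k$ and that every point of $\Omega_{k+1}$ is at distance one from $\mathbf x_k$. Any point of $\Omega_n$ can therefore serve as $\mathbf w^\star$.

The loss on round $k$ is at least $L-1$, which is at least both $\frac12\ln(1+1/k)$ and $1/(3k)$. Summing over $k<n$ gives the two bounds. ∎

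## 8 Extensions

Eq. (8) allows $\tau_t=0$, and with this choice the algorithm uses only the directions $\mathbf g_t$. Eq. (12) and the bound on $\sum_tr_t^p$ in Eq. (13) therefore hold in the cutting-plane game of [8, 9], where the learner sees $\mathbf g_t$ and pays the hidden amount $r_t\ge0$. They extend the $O(\sqrt n)$ bound for that game to every penalty.

Contextual search is a special case. There $\|\mathbf w^\star\|\le1$ and $\|\mathbf x_t\|\le1$, and the learner is told only on which side of its guess the value $\mathbf w^\star\cdot\mathbf x_t$ lies. Guess $\mathbf w_t\cdot\mathbf x_t$, and take $\mathbf g_t=\pm\mathbf x_t/\|\mathbf x_t\|$ according to the answer. The error is then at most $r_t$, so the $p$-th powers of the errors sum to at most $68\,n^{1-p/2}/p$. The adversary of Thm. 5(a) fixes its instances in advance and forces the same errors when it reveals only the sign $b$. For deterministic learners, the dependence on both $n$ and $p$ is thus optimal.

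Three questions remain open. First, our update becomes more expensive as examples accumulate, and we do not know whether the rates for $p<1$ can be reached with the $O(n^2)$ work per round that [19] achieves for $p=1$. Second, Eq. (12) tunes the algorithm to the penalty, and one may ask whether a single deterministic learner is within a constant factor of optimal for all penalties at once. Third, our polyhedra use hard constraints, so unrealizable sequences will require a different regularizer.

## References

[1] M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In SODA, 2003.

[2] S. Bubeck, Y. T. Lee, and M. Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.

[3] Y. Cai, A. Gupta, V. Gupta, G. Guruganesh, Y. Jiang, C. Liaw, A. Mehta, R. Paes Leme, G. Velegkas, and D. Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

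[4] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7:551–585, 2006.

[5] K. Crammer, O. Dekel, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. In NIPS, 2003.

[6] K. Crammer, M. Mohri, and F. Pereira. Gaussian margin machines. In AISTATS, 2009.

[7] M. Dredze, K. Crammer, and F. Pereira. Confidence-weighted linear classification. In ICML, 2008.

[8] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. In NeurIPS, 2021.

[9] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

[10] G. Guruganesh, A. Liu, J. Schneider, and J. Wang. Margin-independent online multiclass learning via convex geometry. arXiv:2111.08057, 2021.

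[11] M. Herbster. Learning additive models online with fast evaluating kernels. In COLT, 2001.

[12] A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. In SODA, 2021.

[13] H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *Journal of Machine Learning Research*, 18, 2017.

[14] R. Paes Leme and J. Schneider. Contextual search via intrinsic volumes. In FOCS, 2018.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.

[17] S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

[18] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 37:226–230, 1988.

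[19] Z. Zhou. Online inverse linear optimization with optimal regret rates and quadratic overhead per round. arXiv:2612.23967, 2026.
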